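\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[The least bias in discounted $H_\infty$ control]{The least bias below the optimal attenuation level in discounted $H_\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below the optimal attenuation level $\gamma_*$ of a nonlinear $H_\infty$ problem with discount $e^{-\alpha t}$, the $L_2$-gain inequality can hold only with an additive constant, the bias. We ask how small the bias can be. Suppose that the linearized Hamiltonian matrix loses hyperbolicity at a simple, nondegenerate frequency peak, and that at this level the discounted Hamilton-Jacobi-Isaacs (HJI) inequality has a smooth nonnegative solution which vanishes at the origin, is strict elsewhere, and has a margin at infinity. We prove that, as $\gamma\uparrow\gamma_*$, the least bias is within constant factors of $\exp(-K/\sqrt{\gamma_*^2-\gamma^2})$. The constant $K$ is explicit and depends only on the linearized problem. For these systems, tolerating a bias or an HJI residual of size $\varepsilon$ lowers the squared level by about $K^2/\log^2\varepsilon$. For the discretized Allen-Cahn equation with small viscosity, we estimate the least bias at every level and every positive discount, uniformly in the mesh, and find three different critical laws.
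\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
In $H_\infty$ control one seeks a feedback for which the output energy is at most $\gamma^2$ times the disturbance energy. For nonlinear systems such feedbacks come from nonnegative solutions of an HJI equation or inequality \cite{BB,vdS}. Modares, Lewis and Jiang \cite{MLJ} studied the problem with both energies discounted. Chen, Wang and Zhou \cite{CWZ} approached the discounted HJI equation through the stable manifold of its characteristic system, approximated the controller by a neural network, and applied it to the Allen-Cahn equation.

The analysis in \cite{CWZ} concerns attainable levels $\gamma$, hyperbolic Hamiltonian matrices and zero bias. Indeed, the networks there are normalized at the origin in order to exclude a bias. This suggests the following question.
\begin{quote}
\emph{If $\gamma$ lies below the optimal level, what is the least bias with which the discounted gain inequality can be achieved?}
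\end{quote}
The discount is essential here. Without it, a closed excursion that violates the inequality can be repeated indefinitely, and one is led to a bias per unit time, as in the work of Dower and James \cite{DJ}. With it, late violations are cheap, and the least bias measures how long the controller can postpone them.

For linear systems, the stabilizing Riccati solution is lost at the optimal level in one of two ways: it becomes unbounded, or eigenvalues of the Hamiltonian matrix reach the imaginary axis \cite{Gah,Sch}. Below that level the Riccati differential equation has a conjugate point \cite{BB}. These results locate the threshold. We are not aware of an earlier estimate of the discounted bias below it.

The closest results that we know come from front propagation. Brunet and Derrida \cite{BD} found that a cutoff $\varepsilon$ in the Fisher-KPP equation lowers the front speed by about $\pi^2/\log^2\varepsilon$. This was proved for scalar equations in \cite{DPK,BDL}; see \cite{CFB} for an optimal control formulation of front speeds. Singularities of the form $\exp(-K/\sqrt\delta)$, produced by the collision of two fixed points, are known in physics as Berezinskii-Kosterlitz-Thouless scaling \cite{KLSS}. We take the sine profile and the idea of a slow passage from this literature. Our problem is a two-player game in arbitrary dimension. Its Hamiltonian need not be convex or concave, and its critical mode may oscillate.

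\subsection{Main contributions}
Let $\beta(\gamma)$ be the least bias, and let $\gamma_0$ be the largest level at which the Hamiltonian matrix is not hyperbolic. Then $\gamma_0^2=\max\Phi$ for the frequency function $\Phi$ in \eqref{e:Phi}. In (1) and (2) below, the linearization is stabilizable and the maximum is simple, nondegenerate and attained only at $\pm\omega_0$. Set $K=\pi\alpha\sqrt{|\Phi''(\omega_0)|/2}$.

\begin{enumerate}
\item[(1)] For every smooth nonlinearity and all $\gamma<\gamma_0$ close to $\gamma_0$, we prove $\beta(\gamma)\ge c\exp(-K/\sqrt{\gamma_0^2-\gamma^2})$. One open-loop disturbance forces this bias against every control (Theorem \ref{t:lower}).

\item[(2)] If the HJI inequality is strictly solvable at $\gamma_0$ in the sense of Condition $(\mathbf C_3)$, then $\gamma_0$ is the optimal level and a static feedback attains the lower bound up to a constant factor (Theorem \ref{t:main}). Thus
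\[
\beta(\gamma)\asymp\exp\Big(-\frac{K}{\sqrt{\gamma_0^2-\gamma^2}}\Big)\qquad\text{as }\gamma\uparrow\gamma_0 .
\]
The same law gives the least violation of the HJI inequality by nonnegative functions that vanish at the origin (Corollary \ref{c:res}).

\item[(3)] For the discretized Allen-Cahn system of \cite{CWZ} with viscosity at most $4/\pi^2$, we prove $ce^{-\alpha T}\le\beta(\gamma)\le C\gamma^{-4}e^{-\alpha T}$ at all levels below the optimal one. Here $T$ is the escape time of a scalar Riccati equation, and $c,C$ depend only on $\alpha$ (Theorem \ref{t:AC}). Depending on $\alpha$, this gives a power law, the law in (2), or that law with $K/2$ in place of $K$.
\end{enumerate}

\subsection{Outline}
Section \ref{s:HJI} defines the least bias. Section \ref{s:linear} studies the linearized system at the critical level. Sections \ref{s:lower} and \ref{s:upper} contain the lower and upper bounds. Section \ref{s:approx} draws the consequences for approximate solutions, and Section \ref{s:AC} treats the Allen-Cahn equation.

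\section{Discounted HJI inequality and the least bias}\label{s:HJI}

Fix $\alpha>0$ and a positive definite matrix $Q$. We study
\begin{equation}\label{e:sys}
\dot x=f(x)+g(x)u+k(x)d,\qquad x(0)=0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $d\in\R^l$, the maps $f,g,k$ are smooth on $\R^n$, and $f(0)=0$. For $\gamma>0$ put
\[
J_\tau(u,d)=\int_0^\tau e^{-\alpha t}\big(x^TQx+|u|^2-\gamma^2|d|^2\big)\,dt .
\]
Positive definite weights on $u$ and $d$ can be absorbed into $g$ and $k$.

\begin{definition}[Least bias]
The least bias at level $\gamma$ is
\[
\beta(\gamma)=\inf_\kappa\ \sup_{d,\tau}\ J_\tau(\kappa(x),d)\in[0,\infty].
\]
Here $\kappa:\R^n\to\R^m$ is locally Lipschitz, $d\in L^2_{\rm loc}$, and $\tau\ge0$ lies in the interval of existence of the closed-loop solution. The optimal attenuation level is $\gamma_*=\inf\{\gamma:\beta(\gamma)=0\}$.
\end{definition}

The function $\beta$ is nonincreasing. As in the definition of discounted gain in \cite{CWZ}, asymptotic stability is not part of the requirement. The discounted HJI operator is
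\[
\bar H_\gamma[V]=V_x^Tf+\frac1{4\gamma^2}|k^TV_x|^2-\frac14|g^TV_x|^2+x^TQx-\alpha V .
\]
We shall use the standard verification argument (cf.\ \cite{MLJ,vdS}).

\begin{lemma}\label{l:ver}
If $V\in C^{1,1}_{\rm loc}(\R^n)$, $V\ge0$ and $\bar H_\gamma[V]\le0$, then $\beta(\gamma)\le V(0)$.
\end{lemma}
\begin{proof}
Take $\kappa=-\frac12g^TV_x$. Completing the square in $d$ gives
\[
\tfrac{d}{dt}V(x)-\alpha V(x)+x^TQx+|\kappa(x)|^2-\gamma^2|d|^2\le\bar H_\gamma[V](x)\le0 .
\]
Hence $J_\tau+e^{-\alpha\tau}V(x(\tau))\le V(0)$.
\end{proof}

The last inequality also shows that the closed-loop solutions are global if $V$ is proper. Below, $c$ and $C$ denote positive constants independent of $\gamma$, and $a\asymp b$ means $cb\le a\le Cb$. We write $|v|_Q^2=v^*Qv$.

\section{The linearized system at the critical level}\label{s:linear}

\subsection{The Hamiltonian matrix}
Set $A=f_x(0)$, $B=g(0)$, $D=k(0)$, and
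\begin{gather*}
A_\alpha=A-\tfrac\alpha2I,\qquad R_\gamma=BB^T-\gamma^{-2}DD^T,\qquad
H(\gamma)=\begin{bmatrix}A_\alpha&-R_\gamma\\-Q&-A_\alpha^T\end{bmatrix},\\
\mathcal R_\gamma(P)=A_\alpha^TP+PA_\alpha+Q-PR_\gamma P .
\end{gather*}
Up to a scaling of the costate, $H(\gamma)$ is the matrix $H(\alpha,\gamma)$ of \cite{CWZ}. For real $\omega$ let $G_\omega=i\omega I-A_\alpha$ and
\begin{equation}\label{e:Phi}
\Sigma(\omega)=G_\omega Q^{-1}G_\omega^*+BB^T,\qquad
\Phi(\omega)=\lambda_{\max}\big(D^T\Sigma(\omega)^{-1}D\big).
\end{equation}
We impose the following conditions until the end of Section \ref{s:approx}.
\begin{enumerate}
\item[$(\mathbf C_1)$] $(A,B)$ is stabilizable.
\item[$(\mathbf C_2)$] The maximum $\gamma_0^2>0$ of $\Phi$ is attained only at $\pm\omega_0$, where $\omega_0\ge0$. It is a simple eigenvalue of $D^T\Sigma(\omega_0)^{-1}D$, and $\Phi''(\omega_0)<0$.
\end{enumerate}
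Condition $(\mathbf C_1)$ gives $\Sigma(\omega)>0$. The function $\Phi$ is even and tends to zero at infinity. By simplicity, it is analytic near $\omega_0$. Put
\begin{equation}\label{e:K}
\delta=\gamma_0^2-\gamma^2,\qquad K=\pi\alpha\sqrt{|\Phi''(\omega_0)|/2},
\end{equation}
and let $\nu=1$ if $\omega_0=0$ and $\nu=2$ otherwise.

For $\zeta=(x,p)$ and $\zeta'=(x',p')$ in $\C^{2n}$, let $[\zeta,\zeta']=x^*p'-p^*x'$. This form is skew-Hermitian and nondegenerate, and $[H\zeta,\zeta']=-[\zeta,H\zeta']$. Consequently, the generalized eigenspaces of $H$ for $\lambda$ and $\lambda'$ are orthogonal unless $\bar\lambda+\lambda'=0$. In particular, the form is nondegenerate on the generalized eigenspace of each imaginary eigenvalue.

\begin{lemma}\label{l:chain}
The imaginary eigenvalues of $H(\gamma_0)$ are $\pm i\omega_0$, with algebraic multiplicity two. For small $\delta\ge0$ there are real numbers $\omega_\delta,\eta$ and vectors $\zeta_j=(x_j,p_j)$, $j=0,1$, all continuous in $\delta$, such that
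\begin{gather}
(H(\gamma)-i\omega_\delta)\zeta_1=\zeta_0,\qquad (H(\gamma)-i\omega_\delta)\zeta_0=-\eta^2\zeta_1,\label{e:chain}\\
[\zeta_0,\zeta_0]=[\zeta_1,\zeta_1]=0,\qquad[\zeta_0,\zeta_1]=\nu,\label{e:norm}\\
\eta=\frac{\pi\alpha}{K}\sqrt\delta+O(\delta^{3/2}).\label{e:eta}
\end{gather}
If $\nu=1$, then $\omega_\delta=0$ and the $\zeta_j$ are real. If $\nu=2$, then $[\bar\zeta_j,\zeta_{j'}]=0$ for all $j,j'$.
\end{lemma}
\begin{proof}
Let $\Pi_\gamma(\omega)=\Sigma(\omega)-\gamma^{-2}DD^T$, and note that $\Pi_{\gamma_0}(\omega)\ge0$ for all $\omega$. We have
\begin{equation}\label{e:eig}
H(\gamma)\zeta=i\omega\zeta\quad\Longleftrightarrow\quad Qx=G_\omega^*p\ \text{ and }\ \Pi_\gamma(\omega)p=0 .
\end{equation}
Taking a Schur complement gives
\[
\det(i\omega-H(\gamma))=(-1)^n\det Q\,\det\Sigma(\omega)\,\det\big(I-\gamma^{-2}D^T\Sigma(\omega)^{-1}D\big).
\]
For $\gamma=\gamma_0$ this vanishes only at $\pm\omega_0$. Near $(\omega_0,\gamma_0)$ it is a nonvanishing multiple of $\gamma^2-\Phi(\omega)$. Thus $i\omega_0$ has algebraic multiplicity two. Its geometric multiplicity is one by \eqref{e:eig}.

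The solutions of $\Phi(\omega)=\gamma^2$ near $\omega_0$ are $\varphi(\pm\sqrt\delta)$, where $\varphi$ is analytic, $\varphi(0)=\omega_0$ and $\varphi'(0)=\pi\alpha/K$. Writing them as $\omega_\delta\pm\eta$ gives \eqref{e:eta}. Let $\mathcal Z_\delta$ be the corresponding two-dimensional spectral subspace, and let $\Xi$ be the restriction of $H(\gamma)-i\omega_\delta$ to it. Then $\Xi^2=-\eta^2$. If $\nu=2$, the subspaces $\mathcal Z_\delta$ and $\overline{\mathcal Z_\delta}$ are orthogonal.

At $\delta=0$ choose $\zeta_1\notin\ker\Xi$, real if $\nu=1$. Continue it in $\delta$ by the Riesz projection, and put $\zeta_0=\Xi\zeta_1$. This gives \eqref{e:chain}. Since $\Xi$ is skew for the form, $b=[\zeta_0,\zeta_1]$ is real and $[\zeta_0,\zeta_0]=\eta^2[\zeta_1,\zeta_1]$. Nondegeneracy gives $b\ne0$ at $\delta=0$. For real $\theta$,
\[
[\zeta_1+i\theta\zeta_0,\zeta_1+i\theta\zeta_0]=(1+\theta^2\eta^2)[\zeta_1,\zeta_1]-2i\theta b .
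\]
As $[\zeta_1,\zeta_1]$ is imaginary, this vanishes for a real $\theta$ depending continuously on small $\delta$, with $\theta=0$ if $\nu=1$. Replace $\zeta_1$ by $\zeta_1+i\theta\zeta_0$ and recompute $\zeta_0$ and $b$.

It remains to show that $b>0$ at $\delta=0$, since a rescaling then yields \eqref{e:norm}. For every $\zeta=(x,p)$,
\[
[\zeta,(H(\gamma_0)-i\omega)\zeta]=p^*\Pi_{\gamma_0}(\omega)p-|G_\omega^*p-Qx|^2_{Q^{-1}} .
\]
Take $\omega=\omega_0+h$ and $\zeta=\zeta_0+ih\zeta_1$. Then $(H(\gamma_0)-i\omega)\zeta=h^2\zeta_1$, so that $h^2b\ge-h^4|p_1|^2_{Q^{-1}}$. Letting $h\to0$ gives $b\ge0$, hence $b>0$.
\end{proof}

\subsection{The critical Riccati inequality}
In this subsection $\delta=0$. Let $E\subset\R^n$ be spanned by the real and imaginary parts of $x_0$. From now on, $x_\perp$ denotes the orthogonal projection of $x$ onto $E^\perp$. The next lemma shows that the Riccati inequality cannot be strict on $E$, and gives a direction in which it can be improved on $E^\perp$.

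\begin{lemma}\label{l:ric}
Let $P_0\ge0$ be symmetric with $M:=-\mathcal R_{\gamma_0}(P_0)\ge0$, and put $A_c=A_\alpha-R_{\gamma_0}P_0$.
\begin{enumerate}
\item[(a)] We have $P_0>0$, $P_0x_0=p_0$, $Mx_0=0$, $A_cx_0=i\omega_0x_0$ and $\dim E=\nu$.
\item[(b)] There are $\Lambda>0$ and a symmetric matrix $\Delta$ with $\Delta E=0$ such that
\[
2x^T\Delta A_cx-\Lambda x^TMx\le-|x_\perp|^2\qquad(x\in\R^n).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $P_0x=0$, then $x^TQx=-x^TMx\le0$, so $x=0$. With $Y=P_0^{-1}$, expansion gives
\[
\Pi_{\gamma_0}(\omega)=(G_\omega-YQ)Q^{-1}(G_\omega-YQ)^*+YMY .
\]
By \eqref{e:eig}, both terms annihilate $p_0$ at $\omega=\omega_0$. Hence $Qx_0=G_{\omega_0}^*p_0=QYp_0$ and $MYp_0=0$. Moreover,
\begin{equation}\label{e:graph}
H(\gamma_0)(x,P_0x)=(A_cx,\ P_0A_cx+Mx),
\end{equation}
so $x_0\ne0$ is an eigenvector of the real matrix $A_c$ for $i\omega_0$. This gives $\dim E=\nu$.

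(b) Define $\hat A$ on $E^\perp$ by $\hat Ax=(A_cx)_\perp$. Suppose that $\hat A$ has a complex eigenvector $v$ with an imaginary eigenvalue and $Mv=0$. Then $E'=E_\C+\C v$ lies in $\ker M$ and is invariant under $A_c$, with imaginary spectrum. By \eqref{e:graph}, the graph of $P_0$ over $E'$ lies in the center subspace of $H(\gamma_0)$. The form $[\cdot,\cdot]$ vanishes on this graph, which has dimension $\nu+1$. This is impossible, since the form is nondegenerate on the center subspace, which has dimension $2\nu$.

Thus $(M,\hat A)$ has no unobservable imaginary mode. By pole placement, $\hat A+L_0M$ is hyperbolic on $E^\perp$ for some real $L_0$. Lyapunov's theorem, applied on its stable and unstable subspaces, gives a symmetric $\Delta$ with $2x^T\Delta(\hat A+L_0M)x\le-2|x|^2$ on $E^\perp$. Young's inequality gives (b) on $E^\perp$. Extend $\Delta$ by zero on $E$. Since $A_cE\subset E$, both sides of (b) depend only on $x_\perp$.
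\end{proof}

\section{Lower bound for the bias}\label{s:lower}

\begin{theorem}\label{t:lower}
Assume $(\mathbf C_1)$--$(\mathbf C_2)$. For each sufficiently small $\delta>0$ there is a disturbance $d$ with the following property. For every control $u$, whether open-loop in $L^2_{\rm loc}$ or generated by a feedback, there is a time $\tau$ such that $|x|\le1$ on $[0,\tau]$ and $J_\tau(u,d)\ge ce^{-K/\sqrt\delta}$. In particular,
\[
\beta(\gamma)\ge ce^{-K/\sqrt\delta}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1. A trial costate.} For $L\ge1$ put
\[
T=\frac\pi\eta+L,\qquad a(t)=\frac T\pi\sin\frac{\pi t}T,\qquad\theta=\eta^2-\frac{\pi^2}{T^2}\in(0,\eta^2).
\]
Then $\ddot a+\eta^2a=\theta a$, and
\begin{equation}\label{e:gain}
\theta\int_0^Ta^2\,dt=\frac{L(2\pi+\eta L)(\pi+\eta L)}{2\pi^2}\ge L .
\end{equation}
On $[0,T]$ let $\xi=(y,p)=\re\big(e^{i\omega_\delta t}(a\zeta_0+\dot a\zeta_1)\big)$. By Lemma \ref{l:chain},
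\[
\dot\xi-H(\gamma)\xi=\theta a\re(e^{i\omega_\delta t}\zeta_1)=:(e_1,e_2),\qquad y^Te_2-p^Te_1=\theta a^2 .
\]
Define $\mathcal I=-p^TR_\gamma p-|\dot p+A_\alpha^Tp|^2_{Q^{-1}}$. Since $\dot p+A_\alpha^Tp=e_2-Qy$ and $|e_2|\le C\theta a$, for small $\delta$ we obtain
\[
\mathcal I=\frac d{dt}(y^Tp)+\theta a^2-|e_2|^2_{Q^{-1}}\ge\frac d{dt}(y^Tp)+\frac12\theta a^2 .
\]
Since $a\le T-t$ and $a(0)=0$, we have $|\xi|+|\dot\xi|\le C(T+2-t)$ and $|\xi(0)|\le C$, with $C$ independent of $L$. Extend $p$ affinely to $[T,T+1]$ with $p(T+1)=0$, and by zero afterwards. By \eqref{e:gain}, $\int_0^{T+1}\mathcal I\ge L/2-C$. We can therefore fix $L$, independently of $\delta$, so that
\begin{equation}\label{e:I}
\int_0^{T+1}\mathcal I\,dt\ge2,\qquad\int_0^\tau\mathcal I\,dt\ge-C(T+2-\tau)^2\quad(0\le\tau\le T+1).
\end{equation}

\emph{Step 2. The nonlinear estimate.} Let $0<\varepsilon<1$, and put
\begin{gather*}
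q=\varepsilon e^{\alpha(t-T)/2}p,\qquad d=\gamma^{-2}D^Tq,\\
\bar u=-B^Tq,\qquad\bar x=-Q^{-1}(\dot q-\alpha q+A^Tq).
\end{gather*}
On $[0,T+1]$ these four functions are bounded by $C\varepsilon w$, where $w(t)=(T+2-t)e^{\alpha(t-T)/2}$. Because $\alpha>0$,
\[
w\le C,\qquad\int_0^{T+1}e^{-\alpha t}w^3\,dt\le Ce^{-\alpha T}.
\]
Given $u$, let $\tau$ be the smaller of $T+1$ and the first time at which $|x|=1$. Write
\[
\dot x=Ax+Bu+Dd+\mathcal N,\qquad\Theta=|x-\bar x|_Q^2+|u-\bar u|^2 .
\]
On $[0,\tau]$ we have $|\mathcal N|\le C(|x|^2+|u|^2+|d|^2)\le C(\Theta+\varepsilon^2w^2)$. Differentiating $2e^{-\alpha t}q^Tx$ and completing squares, we get
\[
J_\tau+2e^{-\alpha\tau}q(\tau)^Tx(\tau)=\int_0^\tau e^{-\alpha t}(\Theta+2q^T\mathcal N)\,dt+\varepsilon^2e^{-\alpha T}\int_0^\tau\mathcal I\,dt .
\]
For small $\varepsilon$ it follows that
\begin{multline}\label{e:J}
J_\tau\ge\frac12\int_0^\tau e^{-\alpha t}\Theta\,dt+\varepsilon^2e^{-\alpha T}\int_0^\tau\mathcal I\,dt\\
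-C\varepsilon^3e^{-\alpha T}-2e^{-\alpha\tau}|q(\tau)| .
\end{multline}

If $\tau=T+1$, then $q(\tau)=0$, and \eqref{e:I} gives $J_\tau\ge(2\varepsilon^2-C\varepsilon^3)e^{-\alpha T}$.

Otherwise $|x(\tau)|=1$. On the interval $I_\tau=[\max(\tau-1,0),\tau]$ we have $|\dot x|\le C(|x|+|u|+|d|)$, and hence
\[
1=\int_{I_\tau}\frac d{dt}\big((t-\tau+1)|x|^2\big)\,dt\le C\int_{I_\tau}\Theta\,dt+C\varepsilon^2 .
\]
So the first term in \eqref{e:J} is at least $ce^{-\alpha\tau}$. By \eqref{e:I}, the second is at least $-C\varepsilon^2w(\tau)^2e^{-\alpha\tau}$. Therefore $J_\tau\ge(c-C\varepsilon)e^{-\alpha\tau}$.

Fix $\varepsilon$ small, independently of $\delta$ and $u$. In both cases $J_\tau\ge ce^{-\alpha T}$. Finally, $\alpha T=K/\sqrt\delta+O(1)$ by \eqref{e:eta}.
\end{proof}

\section{Existence of supersolutions with exponentially small bias}\label{s:upper}

For a matching upper bound, the nonlinearity must not raise the optimal level above $\gamma_0$. We assume this in the following strict form.
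\begin{enumerate}
\item[$(\mathbf C_3)$] There is $S\in C^2(\R^n)$, with Hessian Lipschitz near $0$, such that $S\ge0$, $S(0)=0$ and $\bar H_{\gamma_0}[S](x)<0$ for $x\ne0$. For some $\gamma_1<\gamma_0$, the inequality $\bar H_{\gamma_1}[S]\le0$ holds outside a compact set.
\end{enumerate}
Let $P_0=\frac12S_{xx}(0)\ge0$. Then $\bar H_{\gamma_0}[S]=x^T\mathcal R_{\gamma_0}(P_0)x+O(|x|^3)$, so Lemma \ref{l:ric} applies. We keep its notation.

\begin{remark}
Condition $(\mathbf C_3)$ restricts the linearization only through the existence of $P_0>0$ with $\mathcal R_{\gamma_0}(P_0)\le0$. Indeed, given such a $P_0$, the system $\dot x=Ax-|x|^2x+Bu+Dd$ satisfies $(\mathbf C_3)$ with $S=x^TP_0x$. An example with indefinite $R_\gamma$ is given by $Q=I$ and
\[
A_\alpha=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix},\quad
P_0=\begin{bmatrix}3/2&0\\0&1\end{bmatrix},
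\]
with $0<\alpha<2$. Here
\[
\Phi(\omega)=\frac{3+\omega^2}{(1+\omega^2)(2+\omega^2)},\qquad\gamma_0^2=\frac32,\qquad K=\frac{\sqrt7}{2}\pi\alpha .
\]
\end{remark}

\subsection{Improving the strict inequality}
Condition $(\mathbf C_3)$ prescribes no rate of strictness at the origin. The discount allows us to produce one.

\begin{lemma}\label{l:strict}
If $(\mathbf C_1)$--$(\mathbf C_3)$ hold, then the function $S$ in $(\mathbf C_3)$ can be chosen so that, near the origin,
\begin{equation}\label{e:strict}
\bar H_{\gamma_0}[S]\le-c\,(|x_\perp|^2+|x|^3).
\end{equation}
For this choice, $\ker M=E$.
\end{lemma}
\begin{proof}
The linearization of $\bar H_{\gamma_0}$ at $S$ is $\mathcal L\phi=\phi_x^TF-\alpha\phi$, where
\[
F=f+\tfrac12(\gamma_0^{-2}kk^T-gg^T)S_x=(A_c+\tfrac\alpha2I)x+O(|x|^2).
\]
By Lemma \ref{l:ric}(a), there is a positive definite quadratic form $\rho$ on $\R^n$ whose restriction to $E$ is invariant under $e^{tA_c}$. Then $\rho_x^TA_cx=O(|x||x_\perp|)$, and
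\begin{align*}
\mathcal L(\rho^{3/2})&=\tfrac\alpha2\rho^{3/2}+O(|x|^2|x_\perp|+|x|^4),\\
\mathcal L(x^T\Delta x)&=2x^T\Delta A_cx+O(|x|^3).
\end{align*}
Put $\phi=x^T\Delta x-\Lambda_1\rho^{3/2}$. Its Hessian is Lipschitz. Lemma \ref{l:ric}(b) gives
\[
\Lambda\bar H_{\gamma_0}[S]+\mathcal L\phi\le-|x_\perp|^2+C|x|^3-\tfrac\alpha2\Lambda_1\rho^{3/2}+C\Lambda_1(|x|^2|x_\perp|+|x|^4).
\]
Fix $\Lambda_1$ large, and then $r_0$ small. For $|x|\le2r_0$, the right side is at most $-\frac12(|x_\perp|^2+|x|^3)$, and $S\ge c|x|^2$.

Let $\chi_0$ be a smooth cutoff equal to $1$ for $|x|\le r_0$ and to $0$ for $|x|\ge2r_0$. Note that $|\phi_x|^2\le C(|x_\perp|^2+|x|^4)$ and $\bar H_{\gamma_0}[S]\le0$. For $|x|\le r_0$ and small $\varepsilon\le1/\Lambda$, we obtain
\begin{align*}
\bar H_{\gamma_0}[S+\varepsilon\chi_0\phi]&\le\varepsilon\big(\Lambda\bar H_{\gamma_0}[S]+\mathcal L\phi\big)+C\varepsilon^2|\phi_x|^2\\
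&\le-\tfrac\varepsilon4(|x_\perp|^2+|x|^3).
\end{align*}
For small $\varepsilon$, strict negativity persists on the compact set $r_0\le|x|\le2r_0$, and $S+\varepsilon\chi_0\phi\ge0$. Replace $S$ by this function. The new matrix $M$ satisfies $x^TMx\ge c|x_\perp|^2$, and $ME=0$ by Lemma \ref{l:ric}(a).
\end{proof}

\subsection{Slow passage near the critical Riccati solution}
We fix $S$, $P_0$ and $M$ as in Lemma \ref{l:strict}. The next lemma reduces the Riccati differential inequality to the scalar equation $\dot s=-(s^2+\eta^2)$, with no error term.

\begin{lemma}\label{l:family}
For small $|s|$ and small $\delta\ge0$ there are real symmetric matrices $P(s,\delta)$, with $P$, $P_s$ and $P_{ss}$ jointly continuous, such that $P(0,0)=P_0$, $P_s>0$ and
\[
\mathcal M(s,\delta):=\mathcal R_\gamma(P)-(s^2+\eta^2)P_s\le0 .
\]
\end{lemma}
\begin{proof}
Let $\zeta=\zeta_0+s\zeta_1=(\hat x,\hat p)$. Let $X$ and $U$ be the real $n\times\nu$ matrices whose columns are the real parts and, if $\nu=2$, the imaginary parts of $\hat x$ and $\hat p$ respectively. Near $(0,0)$ the matrix $X$ has rank $\nu$. By \eqref{e:norm}, $[\zeta,\zeta]=0$, which means that $X^TU$ is symmetric. With $Z=U-P_0X$ and $X^+=(X^TX)^{-1}X^T$, define
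\[
P=P_0+ZX^++(ZX^+)^T-XX^+ZX^++\Lambda_2s(I-XX^+).
\]
This matrix is symmetric and $PX=U$, that is, $P\hat x=\hat p$. Lemma \ref{l:ric}(a) gives $P(0,0)=P_0$. Differentiating in $s$ yields
\begin{equation}\label{e:Ps}
P_s\hat x=p_1-Px_1 .
\end{equation}
At $(0,0)$ we find $x_0^*P_sx_0=[\zeta_0,\zeta_1]=\nu$. If $\nu=2$, we also find $x_0^TP_sx_0=[\bar\zeta_0,\zeta_1]=0$. Thus $P_s(0,0)$ is positive definite on $E$. For large $\Lambda_2$ it is positive definite on $\R^n$.

By \eqref{e:chain},
\[
H(\gamma)\zeta=(i\omega_\delta+s)\zeta-(s^2+\eta^2)\zeta_1 .
\]
Apply the map $(x,p)\mapsto Px-p$ to this identity. The left side becomes $\mathcal R_\gamma(P)\hat x$. By \eqref{e:Ps}, the right side becomes $(s^2+\eta^2)P_s\hat x$. Hence $\mathcal MX=0$, and $\mathcal M$ has at least $\nu$ zero eigenvalues. It also has $n-\nu$ negative eigenvalues, because it is close to $\mathcal M(0,0)=-M$. So $\mathcal M\le0$.
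\end{proof}

\subsection{The critical law}

\begin{theorem}\label{t:main}
Assume $(\mathbf C_1)$--$(\mathbf C_3)$. Then $\gamma_*=\gamma_0$, and with $K$ as in \eqref{e:K},
\[
\beta(\gamma)\asymp\exp\Big(-\frac K{\sqrt{\gamma_0^2-\gamma^2}}\Big)\qquad\text{as }\gamma\uparrow\gamma_0 .
\]
Moreover, for each small $\delta>0$ there is $V\in C^{1,1}_{\rm loc}(\R^n)$ such that
\begin{equation}\label{e:V}
\bar H_\gamma[V]\le0,\qquad0<V(0)=\min V\le Ce^{-K/\sqrt\delta}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{l:ver} applied to $S$ gives $\beta(\gamma_0)=0$. In view of that lemma and Theorem \ref{t:lower}, it suffices to construct $V$.

\emph{Step 1. A time-dependent supersolution.} Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and supported in a ball on which $S\ge c|x|^2$. Let $L$ be large, and let $\delta$ be so small that $\eta L<\pi/2$. Put
\[
t_0=L,\qquad t_1=\frac\pi\eta-L,\qquad s(t)=\eta\cot\eta t .
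\]
On $[t_0,t_1]$ we have $\dot s=-(s^2+\eta^2)$ and $|s|\le1/L$. Define
\[
W(t,x)=S(x)+\chi(x)\,x^T\big(P(s(t),\delta)-P_0\big)x+e^{\alpha(t-t_1)} .
\]
For large $L$ and small $\delta$, the sum of the first two terms is nonnegative. We claim that also
\begin{equation}\label{e:super}
\mathcal E:=W_t+\bar H_\gamma[W(t,\cdot)]\le0\qquad\text{on }[t_0,t_1]\times\R^n .
\end{equation}

The exponential term cancels in $\mathcal E$, so $\mathcal E$ depends only on $(s,\delta,x)$. Let $o(1)$ denote a quantity that tends to zero as $(s,\delta)\to(0,0)$, uniformly for $x$ in a small fixed ball. On that ball, expansion of $\bar H_\gamma$ gives
\[
\mathcal E=\bar H_{\gamma_0}[S]+x^T(\mathcal M+M)x+o(1)|x|^3=x^T\mathcal Mx+\mathcal G(x)+o(1)|x|^3,
\]
where $\mathcal G=\bar H_{\gamma_0}[S]+x^TMx$. Since $S_{xx}=2P_0+O(|x|)$, we have $|\mathcal G_x|\le C|x|^2$. On $E$, \eqref{e:strict} gives $\mathcal G\le-c|x|^3$. Hence there is $\vartheta>0$ such that $\mathcal G\le-\frac c2|x|^3$ at all points of the ball with $|x_\perp|\le\vartheta|x|$. At these points $\mathcal E\le0$ for small $(s,\delta)$, because $\mathcal M\le0$. At the other points of the ball, $\mathcal M+M=o(1)$ and \eqref{e:strict} give $\mathcal E\le(-c\vartheta^2+o(1))|x|^2$.

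Outside a large fixed ball, $\mathcal E=\bar H_\gamma[S]\le\bar H_{\gamma_1}[S]\le0$ as soon as $\gamma\ge\gamma_1$. On the compact annulus between the two balls, $\mathcal E$ converges uniformly to $\bar H_{\gamma_0}[S]<0$. This proves \eqref{e:super} for all large $L$ and small $\delta$.

\emph{Step 2. Elimination of time.} Put
\[
V(x)=\min_{t_0\le t\le t_1}W(t,x).
\]
We have $W_t=\alpha e^{\alpha(t-t_1)}(1-\Gamma)$, where
\[
\Gamma(t,x)=\alpha^{-1}e^{\alpha(t_1-t)}(s^2+\eta^2)\,\chi(x)\,x^TP_sx\ge0 .
\]
Since $P_s$ is uniformly positive definite and $P_{ss}$ is bounded,
\[
\Gamma_t=\big(-\alpha-2s+O(s^2+\eta^2)\big)\Gamma .
\]
We now fix $L$ so large that, for all small $\delta$, Step 1 applies, $\Gamma_t\le-\frac\alpha2\Gamma$, and $\Gamma(t_1,\cdot)<1$. Then the minimum is attained only at
\[
t(x)=\min\{t\ge t_0:\Gamma(t,x)\le1\},
\]
and $W_t(t(x),x)\ge0$. If $t(x)<t(x')$, then $\Gamma(t(x'),x')=1$, and therefore
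\[
\tfrac\alpha2\big(t(x')-t(x)\big)\le\Gamma(t(x),x')-1\le\Gamma(t(x),x')-\Gamma(t(x),x).
\]
Thus $t(\cdot)$ is Lipschitz. As the minimizer is unique, $V$ is differentiable with $V_x(x)=W_x(t(x),x)$. In particular, $V\in C^{1,1}_{\rm loc}$. By \eqref{e:super},
\[
\bar H_\gamma[V](x)\le-W_t(t(x),x)\le0 .
\]
Finally, $V\ge V(0)=e^{\alpha(t_0-t_1)}=e^{2\alpha L}e^{-\pi\alpha/\eta}$. Now \eqref{e:eta} gives \eqref{e:V}.
\end{proof}

\section{Approximate solutions of the HJI inequality}\label{s:approx}

Let $\gamma(\varepsilon)=\inf\{\gamma:\beta(\gamma)\le\varepsilon\}$ be the best level available when a bias $\varepsilon$ is tolerated. We also consider the least violation of the HJI inequality,
\[
\operatorname{Res}(\gamma)=\inf\Big\{\sup_{\R^n}\bar H_\gamma[\tilde V]\ :\ \tilde V\in C^{1,1}_{\rm loc},\ \tilde V\ge0,\ \tilde V(0)=0\Big\}.
\]
The competitors satisfy $(\tilde V_x(0),\tilde V(0))=(0,0)$, which is the normalization imposed on the networks in \cite{CWZ}.

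\begin{cor}\label{c:res}
Assume $(\mathbf C_1)$--$(\mathbf C_3)$. Then
\[
\gamma(\varepsilon)^2=\gamma_*^2-\frac{\pi^2\alpha^2|\Phi''(\omega_0)|}{2\log^2\varepsilon}+O\big(|\log\varepsilon|^{-3}\big)\qquad\text{as }\varepsilon\downarrow0,
\]
and $\operatorname{Res}(\gamma)\asymp\exp(-K/\sqrt{\gamma_*^2-\gamma^2})$ as $\gamma\uparrow\gamma_*$.
\end{cor}
\begin{proof}
Theorem \ref{t:main} and the monotonicity of $\beta$ give
\[
K\big(\gamma_*^2-\gamma(\varepsilon)^2\big)^{-1/2}=|\log\varepsilon|+O(1),
\]
which is the first assertion. If a competitor satisfies $\bar H_\gamma[\tilde V]\le\varepsilon$, then evaluation at the origin gives $\varepsilon\ge0$, and Lemma \ref{l:ver} applies to $\tilde V+\varepsilon/\alpha$. Hence $\operatorname{Res}(\gamma)\ge\alpha\beta(\gamma)$. Conversely, if $V$ is as in \eqref{e:V}, then $\tilde V=V-V(0)$ is a competitor with $\bar H_\gamma[\tilde V]\le\alpha V(0)$.
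\end{proof}

\begin{remark}
For these systems, checking the HJI inequality on all of $\R^n$ with absolute tolerance $\varepsilon$ admits unattainable levels in a window of width comparable to $1/\log^2\varepsilon$. Asymptotically, doubling the number of verified digits divides this width only by four. This is consistent with the $\gamma+O(\varepsilon)$ estimate in \cite{CWZ}, which starts from an exact solution at an attainable level.
\end{remark}

\section{Application to $H_\infty$ control of the Allen-Cahn equation}\label{s:AC}

\subsection{The discretized system}
Let $N\ge3$ and $h=2/N$. Equip $\R^{N-1}$ with the inner product $\langle X,Y\rangle=h\sum X_iY_i$ and its norm $\|\cdot\|$. The system in \cite[Section 7]{CWZ} is
\begin{equation}\label{e:AC}
\dot X=f(X)+u+d,\qquad f(X)=\sigma\Delta_hX+X-X^3,
\end{equation}
with running cost $\|X\|^2+\|u\|^2-\gamma^2\|d\|^2$. Here $\Delta_h$ is the three-point Dirichlet Laplacian on $[-1,1]$, and the cube is taken componentwise. In orthonormal coordinates this is \eqref{e:sys} with $Q=g=k=I$.

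The largest eigenvalue of $\sigma\Delta_h+I$ is
\[
\lambda=1-\sigma N^2\sin^2\frac\pi{2N}.
\]
It is simple, with unit eigenvector $\mathbf e_i=\sin(\pi i/N)$. We assume $0<\sigma\le4/\pi^2$, so that $0<\lambda<1$. Put
\[
\mu=\lambda-\tfrac\alpha2,\qquad\mu_-=\max(-\mu,0),\qquad r=\gamma^{-2}-1,\qquad\psi(P)=1+2\mu P+rP^2 .
\]

\subsection{The least bias}
The following theorem does not use $(\mathbf C_2)$ or $(\mathbf C_3)$.

\begin{theorem}\label{t:AC}
Let $\alpha>0$ and $0<\sigma\le4/\pi^2$. Then \eqref{e:AC} has $\gamma_*=(1+\mu_-^2)^{-1/2}$. For every $0<\gamma<\gamma_*$,
\begin{equation}\label{e:ACbound}
ce^{-\alpha T}\le\beta(\gamma)\le C\gamma^{-4}e^{-\alpha T},\qquad T=\int_0^\infty\frac{dP}{\psi(P)},
\end{equation}
where $c$ and $C$ depend only on $\alpha$. In particular, as $\gamma\uparrow\gamma_*$, with constants depending on $\alpha$ and $\lambda$,
\[
\beta(\gamma)\asymp
\begin{cases}
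(\gamma_*-\gamma)^{\alpha/(2\lambda-\alpha)},&\alpha<2\lambda,\\[3pt]
\exp\big(-\frac12\pi\alpha\,(\gamma^{-2}-\gamma_*^{-2})^{-1/2}\big),&\alpha=2\lambda,\\[3pt]
\exp\big(-\pi\alpha\,(\gamma^{-2}-\gamma_*^{-2})^{-1/2}\big),&\alpha>2\lambda .
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $V=\Psi(\rho)$, where $\rho=\|X\|^2$ and $P=\Psi'(\rho)\ge0$. Since $h\sum X_i^4\ge\rho^2/2$,
\begin{equation}\label{e:radial}
\bar H_\gamma[V]\le\psi(P)\rho-P\rho^2-\alpha\big(\Psi(\rho)-P\rho\big).
\end{equation}
If $r<\mu_-^2$, then $\psi$ has a positive root $P$, and $\Psi(\rho)=P\rho$ gives $\beta(\gamma)=0$. From now on let $r>\mu_-^2$. Then $\psi>0$ on $[0,\infty)$ and $T<\infty$. The lower bound in \eqref{e:ACbound} will therefore also identify $\gamma_*$.

\emph{Step 1. Upper bound.} For $\bar P>1/\alpha$ put
\begin{gather*}
b(P)=\frac{\psi(1/\alpha)^2}4\exp\Big(-\alpha\int_{1/\alpha}^P\frac{dP'}{\psi(P')}\Big),\\
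\Psi(\rho)=\min_{1/\alpha\le P\le\bar P}\big(P\rho+b(P)\big).
\end{gather*}
We have $b'=-\alpha b/\psi$ and $b''=2\alpha b(\lambda+rP)/\psi^2>0$. Thus the minimizer $P$ is unique, is Lipschitz in $\rho$, and equals $\Psi'(\rho)$. If $P>1/\alpha$, then $\rho+b'(P)\le0$, that is, $\psi(P)\rho\le\alpha b(P)$. If $P=1/\alpha$, then $\psi(P)\rho-P\rho^2\le\alpha\psi(P)^2/4=\alpha b(P)$. In both cases the right side of \eqref{e:radial} is nonpositive. Lemma \ref{l:ver} gives $\beta(\gamma)\le\Psi(0)=b(\bar P)$.

On $[0,1/\alpha]$ we have $\psi(P)\ge(1-\mu_-P)^2\ge1/4$, because $\mu_-\le\alpha/2$. Also, $\psi(1/\alpha)=2\lambda/\alpha+r/\alpha^2\le C\gamma^{-2}$. Letting $\bar P\to\infty$ proves the upper bound.

\emph{Step 2. Lower bound.} On $[0,T]$ solve
\[
\dot y=\mu y+rp,\qquad\dot p=-y-\mu p,\qquad y(T)=1,\quad p(T)=0 .
\]
The quotient $P=p/y$ satisfies $\dot P=-\psi(P)$, so in backward time it blows up exactly at $t=0$. Hence $y(0)=0$ and $y,p\ge0$. Moreover,
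\begin{equation}\label{e:zero}
\int_0^T(rp^2-y^2)\,dt=\int_0^T\frac d{dt}(yp)\,dt=0 .
\end{equation}
If $\mu\ge0$, then $y$ is nondecreasing. If $\mu<0$, then $\ddot y=(\mu^2-r)y\le0$, so $y\le1+\mu_-(T-t)$. Extend the solution to $[T,T+1]$ by $p=0$ and $y=e^{\mu(t-T)}$. In all cases $y\le C(T+2-t)$ on $[0,T+1]$, with $C$ depending only on $\alpha$.

Put $a=\varepsilon e^{\alpha(t-T)/2}y$ and $v=\varepsilon e^{\alpha(t-T)/2}rp$, so that $\dot a=\lambda a+v$ and $v\ge0$. Let $X$ solve $\dot X=f(X)+v\mathbf e$ with $X(0)=0$. It exists on $[0,T+1]$ since $\langle X,f(X)\rangle\le\|X\|^2$. Given a feedback $\kappa$, choose $d(t)=v(t)\mathbf e-\kappa(X(t))$. Then $X$ is the closed-loop solution. With $u=\kappa(X)$, Young's inequality gives
\[
\|u\|^2-\gamma^2\|d\|^2\ge-v^2/r .
\]

The difference $Z=a\mathbf e-X$ satisfies $\dot Z=(\sigma\Delta_h+I)Z+X^3$ and $Z(0)=0$. By monotonicity of the cube, $\langle Z,X^3\rangle\le\langle Z,(a\mathbf e)^3\rangle\le a^3\|Z\|$. Since $e^{-\lambda t}a(t)$ is nondecreasing,
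\[
\|Z(t)\|\le\int_0^te^{\lambda(t-t')}a(t')^3\,dt'\le a(t)\int_0^ta(t')^2\,dt' .
\]
Using $\|X\|^2\ge a^2-2a\|Z\|$ and \eqref{e:zero}, we conclude that
\begin{align*}
e^{\alpha T}J_{T+1}&\ge\varepsilon^2\int_T^{T+1}y^2\,dt-2\varepsilon^4\int_0^{T+1}y(t)^2\int_0^te^{\alpha(t'-T)}y(t')^2\,dt'\,dt\\
&\ge e^{-\alpha}\varepsilon^2-C\varepsilon^4 .
\end{align*}
A small $\varepsilon$, depending only on $\alpha$, gives the lower bound.

\emph{Step 3. The three regimes.} Let $r\downarrow\mu_-^2$. If $\mu>0$, then
\[
T=\frac1{2\sqrt{\mu^2-r}}\log\frac{\mu+\sqrt{\mu^2-r}}{\mu-\sqrt{\mu^2-r}}=\frac1{2\mu}\log\frac1r+O(1).
\]
If $\mu=0$, then $T=\pi/(2\sqrt r)$. If $\mu<0$ and $\eta=\sqrt{r-\mu^2}$, then
\[
T=\frac{\pi-\arctan(\eta/|\mu|)}{\eta}=\frac\pi\eta+O(1).
\]
Since $r-\mu_-^2=\gamma^{-2}-\gamma_*^{-2}$, the three laws follow.
\end{proof}

\begin{remark}
For $\alpha\ge2\lambda$ we have $\Phi(\omega)=(1+\mu^2+\omega^2)^{-1}$. Thus $(\mathbf C_1)$--$(\mathbf C_2)$ hold, $\gamma_*=\gamma_0$ and $K=\pi\alpha\gamma_0^2$. For $\alpha>2\lambda$, Theorem \ref{t:AC} agrees with Theorem \ref{t:main}. For $\alpha=2\lambda$, the constant in the exponent is $K/2$. Hence $(\mathbf C_3)$ cannot be replaced in Theorem \ref{t:main} by the equality $\gamma_*=\gamma_0$. A similar change from $\pi$ to $\pi/2$ was found by Derrida \cite{Der} at the transition between pulled and pushed fronts.
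\end{remark}

\begin{remark}
The $H_\infty$ experiment in \cite{CWZ} uses $\sigma=0.1$, $N=31$ and $\alpha\approx0.277$. Then $\lambda\approx0.753$ and $\gamma_*=1$, and the bias follows the power law with exponent approximately $0.23$.
\end{remark}

\section{Conclusion}
Under $(\mathbf C_1)$--$(\mathbf C_3)$, the least bias in discounted $H_\infty$ control vanishes to infinite order at the optimal level. Up to constant factors, its size is determined by the discount and the curvature of one frequency peak. For the discretized Allen-Cahn equation with small viscosity, the escape time of a scalar Riccati equation governs the bias for every positive discount.

We have not treated degenerate frequency peaks, or systems whose nonlinearity raises the optimal level above that of the linearization. The case in which the Riccati solution becomes unbounded has been treated only for the Allen-Cahn system. It would be interesting to know whether the bias has a power-law lower bound whenever the Hamiltonian matrix is hyperbolic at the optimal level.

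\end{document}
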